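# Optimistic Coding: The Redundancy of Feedback Communication over Unknown Finite-State Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study communication with feedback over a finite-state channel whose law is unknown and whose state is hidden. To reach the capacity of the channel in use, the transmitter must learn a good input strategy while it sends the message. We determine the exponent of the resulting loss. For channels that are noisy and forget their initial state, a single variable-length code delivers $K$ nats with error probability $1/K$ and wastes only $\widetilde{\mathcal O}(\sqrt K)$ nats of feedback capacity. No identifiability or observability condition is needed. Every code wastes $\Omega(\sqrt K)$ nats on some channel of the class, whereas $\mathcal O(\log K)$ suffices when the channel is known.

The construction transfers the generalized eluder coefficient (GEC) method of Zhong et al. (2022) from reinforcement learning to coding. Each codeword is a run of a posterior sampling algorithm whose prior favors channels of large capacity. The analysis rests on two structural results: capacity-achieving feedback strategies degrade gracefully under model error, and these channels have a polylogarithmic eluder coefficient along a single trajectory.

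## 1 Introduction

In feedback communication, a transmitter sends symbols over a noisy channel and sees each output before choosing the next input. The standard model of a channel with memory is the finite-state channel (Gallager, 1968), which covers Markov fading and intersymbol interference. Its feedback capacity is approached by input strategies that may depend on the entire past (Tatikonda and Mitter, 2009; Permuter et al., 2009).

When the channel is unknown, one lets the transmission time adapt to it. The cost of ignorance is then the *redundancy*: capacity times expected transmission time, minus the message length. The corresponding cost in source coding is logarithmic for parametric classes (Rissanen, 1984). Channel coding has an additional difficulty. The best input strategy depends on the channel, and what one learns about the channel depends on the inputs.

Most universal codes avoid this tension by fixing the input distribution, and so they need not reach capacity. The classical alternative is to send pilots and then commit to an estimate. For a memoryless channel used $T$ times, $n_0$ pilots give a loss bound of order $n_0+T/\sqrt{n_0}$, which is at best $T^{2/3}$. For channels with hidden memory, the capacity-achieving guarantees that we know of are first-order: the loss is $o(T)$. This leaves two questions.

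> How fast can one code approach the feedback capacity of every channel in a finite-state class? Is a polynomial loss unavoidable, or can the loss be logarithmic, as it is in source coding?

We answer both for noisy mixing channels (Assumption 2.1). The minimax redundancy for a message of $K$ nats is $\sqrt K$, up to logarithmic factors.

| Channel | Redundancy | Statement |
|---|---|---|
| known, finite-state | $\mathcal O(\log K)$ | Proposition 4.6 |
| unknown, finite-state | $\widetilde{\mathcal O}(\sqrt K)$ | Theorem 4.2 |
| unknown, even memoryless with three inputs | $\Omega(\sqrt K)$ | Theorem 4.5 |

Our starting point is an idea of Zhong et al. (2022). They bound the error in predicting a policy's value by the training error on past data. They then use a posterior tilted toward high values, under which any large training error is paid for by optimism. We apply this with the channel as the environment, a code tree as the policy, and the decoder's log-likelihood score as the payoff. Three obstacles are specific to coding.

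1. The receiver does not see the inputs, so it cannot follow the transmitter's learning. We let it simulate the learner once for each candidate message.
2. The payoff is not a sum of fixed local rewards, and a capacity-achieving strategy may have unbounded memory. We prove that its continuation values nevertheless have logarithmic range (Lemma 3.1).
3. The channel is never reset, and its outputs need not reveal its state. We bound the eluder coefficient through filter forgetting and a polynomial lifting (Lemma 3.3).

### 1.1 Related Works

**Feedback Coding over Known Channels.** Tatikonda and Mitter (2009) and Permuter et al. (2009) establish coding theorems for channels with memory using random code trees. Polyanskiy et al. (2011) show that threshold decoding over a known memoryless channel has redundancy $\mathcal O(\log(1/\delta))$ at error probability $\delta$. We use both devices. Reading the dual capacity bound as a dynamic program is also an existing idea; see Huleihel et al. (2021). We are not aware of an earlier bound on the range of that program's values for general hidden-state channels.

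**Coding over Unknown Channels.** With feedback, a compound memoryless channel has the capacity of its worst member (Wolfowitz, 1978). Lapidoth and Telatar (1998) and Shrader and Permuter (2009) find the compound capacity of finite-state classes without and with feedback, respectively. Universal decoders and variable-rate schemes for a given input distribution appear in Feder and Lapidoth (1998), Ooi and Wornell (1998), and Tchamkerten and Telatar (2006). Yavas and Tan (2025) obtain a logarithmic loss for unknown memoryless channels when a capacity-achieving input distribution is given.

Closest to our goal, Lomnitz and Feder (2013) adapt the input distribution in the harder arbitrarily varying memoryless model, with a loss of order $T^{3/4}$ up to logarithms. Lomnitz and Feder (2012) obtain asymptotic universality under fading memory.

**Optimistic Posterior Sampling.** Biasing a likelihood toward valuable models goes back to Kumar and Becker (1982). Zhang (2022) introduces the tilt into Thompson sampling. Dann et al. (2021) and Zhong et al. (2022) combine it with eluder arguments (Russo and Van Roy, 2013). The treatment of hidden states in Zhong et al. (2022) uses episodic resets and structural conditions such as revealing observations, so its theorems do not apply here. We borrow its method.

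### 1.2 Notations

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $y_{1:t}=(y_1,\dots,y_t)$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The squared Hellinger distance is $D_H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Constants in $\mathcal O(\cdot)$ and $\lesssim$ depend only on the alphabet sizes and on the parameters $S,c,r$ below. The notation $\widetilde{\mathcal O}$ also hides a power of the logarithm that may depend on these quantities.

## 2 Preliminaries

### 2.1 Finite-State Channels with Feedback

Fix finite alphabets $\mathcal X,\mathcal Y$ with $|\mathcal Y|\ge2$, and the state set $[S]$. A channel $f$ is a kernel $f(y,s'\mid x,s)$. It has $p=S^2|\mathcal X||\mathcal Y|$ entries. Neither party observes the state, and the initial state is arbitrary.

Let $F(x,y)$ be the $S\times S$ matrix with entries $f(y,s'\mid x,s)$. For a word $w=(x_1,y_1,\dots,x_t,y_t)$, of length $|w|=t$, put $F(w)=F(x_1,y_1)\cdots F(x_t,y_t)$. For an initial state law $b$, viewed as a row vector, define the likelihood and the filter by
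$$f_b(w)=bF(w)\mathbf 1,\qquad b\cdot w=\frac{bF(w)}{f_b(w)} .$$
We omit the subscript when $b$ is the uniform law $\mu$.

**Assumption 2.1 (Noise and Mixing).** The class $\mathcal C=\mathcal C(S,c,r)$, where $0<c\le1/|\mathcal Y|$ and $r\ge1$, consists of all channels such that

1. $f_b(x,y)\ge c$ for all $b,x,y$;
2. $F(w)[s,s']\ge c\,F(w)[\bar s,s']$ for all states $s,\bar s,s'$ and all words with $|w|=r$.

The true channel $W$ belongs to $\mathcal C$. We write $a=\log(1/c)\ge\log|\mathcal Y|$.

**Code Trees and Capacity.** A code tree $u$ of depth $\ell$ specifies inputs $x_t=u_t(y_{1:t-1})$ for $t\le\ell$. Let $f_{b,u}$ be the resulting law on $\mathcal Y^\ell$. The map $u\mapsto f_{b,u}$ is a finite channel, and we denote its capacity by $C_\ell(f,b)$. An *optimal pair* $(P,Q)$ for $(f,b,\ell)$ is a capacity-achieving law $P$ on trees together with its output law $Q=\sum_uP(u)f_{b,u}$. Set
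$$\underline C_\ell(f)=\inf_bC_\ell(f,b),\qquad \overline C_\ell(f)=\max_{s\in[S]}C_\ell(f,s),\qquad C(f)=\lim_{\ell\to\infty}\frac{\overline C_\ell(f)}{\ell} .$$
The limit exists by Appendix A.2. It is the feedback capacity: Fano's inequality excludes higher rates, and Corollary 4.3 achieves it.

**Communication Objective.** We use the variable-length feedback codes of Polyanskiy et al. (2011). The parties share randomness, and the message is uniform on $[M]$ with $M\ge2$. Each input is a function of the message, the shared randomness and the past outputs. The receiver announces a message at a stopping time $N$ determined by the outputs and the shared randomness. With $K=\log M$, the redundancy is
$$\mathrm{Red}(W)=C(W)\,\mathbb E_W[N]-K .$$
Let $\mathrm{Red}^*(K)$ be the least worst-case redundancy of a code with error probability at most $1/K$. The worst case is over initial states and over $W\in\mathcal C$ with $C(W)\ge1/8$. The floor on capacity only serves to make $K$ and $\mathbb E[N]$ comparable.

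### 2.2 Concrete Models

**Example 2.2 (Memoryless Channels).** A memoryless channel with entries at least $c$ lies in $\mathcal C$. Take the state to be redrawn uniformly at each step.

**Example 2.3 (Hidden Markov Fading).** If all entries of $f$ are at least $c$, then Assumption 2.1 holds with $r=1$. This includes Gilbert–Elliott channels with interior parameters. The state may also be driven by the input.

**Example 2.4 (Intersymbol Interference).** Suppose that the state consists of the last $r$ inputs, and that each output always has probability at least $c_0$. For $|w|=r$, the matrix $F(w)$ has one nonzero column, with entries in $[c_0^r,1]$. The assumption holds with $c=c_0^r$.

## 3 Complexity Measure: An Eluder Coefficient for Channels

Suppose that the transmitter believes in a model $f$ with state law $b$. It takes an optimal pair $(P,Q)$ for $(f,b,L)$ and follows a tree $u\sim P$. Its payoff is the score $\log\big(f_{b,u}(y_{1:L})/Q(y_{1:L})\big)$. The model predicts a mean score of $C_L(f,b)$. The first lemma controls the error of this prediction.

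**Lemma 3.1 (Prediction Error Decomposition).** For $n\ge4$ there is $B=\mathcal O(\log n)$ such that the following hold for every $f\in\mathcal C$.

1. For all $\ell\le n$, we have $\ell C(f)-B\le\underline C_\ell(f)\le\ell C(f)$.
2. Let $(P,Q)$ be optimal for $(f,b,L)$ with $L\le n$, and let $P(u)>0$. There are functions $g_t:\mathcal Y^t\to\mathbb R$ such that each $g_t(y_{1:t-1},\cdot)$ has mean zero under $f_{b,u}(\cdot\mid y_{1:t-1})$ and takes values in an interval of length $B$. They satisfy
$$\log\frac{f_{b,u}(y_{1:L})}{Q(y_{1:L})}=C_L(f,b)+\sum_{t=1}^Lg_t(y_{1:t}),\tag{1}$$
$$\log\frac{f_{b,u}(y_{1:t})}{Q(y_{1:t})}\ge tC(f)-2B+\sum_{i=1}^tg_i(y_{1:i})\qquad(t\le L).\tag{2}$$

*Proof.* See Appendix A.2. ∎

By (1), using the wrong model costs at most $B$ times the sum of its one-step total variation errors, in expectation. The elementary bound has a factor of order $L$ in place of $B$, which is too weak for a square-root rate.

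Next we compare these one-step errors with training errors. Let $n=L^2$, and divide $[n]$ into consecutive rounds $I_1,\dots,I_L$ of length $L$. Given a word $\tau$ of length $n$ with prefixes $\tau_t$, and a reference channel $f^*$, define
$$f_t(y)=\frac{f(\tau_{t-1},x_t,y)}{f(\tau_{t-1})},\qquad \mathcal E_k(f)=\sum_{t\le(k-1)L}D_H^2(f_t,f_t^*).$$
Thus $f_t$ is the prediction of model $f$ at time $t$, and $\mathcal E_k(f)$ is its training error before round $k$. The next definition adapts the GEC of Zhong et al. (2022) to a single trajectory.

**Definition 3.2 (Eluder Coefficient).** A class has eluder coefficient at most $d$ at length $n=L^2$ if, for all members $f^*,f^1,\dots,f^L$, all words $\tau$ of length $n$, and all $k\le L$,
$$\underbrace{\sum_{j\le k}\sum_{t\in I_j}\mathrm{TV}(f^j_t,f_t^*)}_{\text{prediction error}}\le\Big[dL\sum_{j\le k}\big(1+\underbrace{\mathcal E_j(f^j)}_{\text{training error}}\big)\Big]^{1/2}+dL .$$

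Only the sum of the training errors appears on the right. This matters because the models drawn below need not have uniformly small training error.

**Lemma 3.3 (Finite-State Channels Have Low GEC).** For $L\ge2$, the class $\mathcal C$ has eluder coefficient $\mathcal O\big((\log n)^{3p+1}\big)$ at length $n=L^2$.

*Proof.* See Appendix A.3. ∎

## 4 Algorithm and Theoretical Guarantees

### 4.1 The Code

Let $\mathcal H_n\subset\mathcal C$ be a net that approximates each channel of $\mathcal C$ entrywise within $\nu=1/(S|\mathcal Y|n^2)$. Taking one channel from each grid cube of side $\nu$ that meets $\mathcal C$ gives $\log|\mathcal H_n|=\mathcal O(\log n)$. The value of a model is $V_f=\underline C_L(f)$. We fix one optimal pair for each $(f,b,L)$.

**Algorithm 1 (One Epoch of the Learner).** Input: an integer $L\ge2$, the length $n=L^2$, and a random tape. For $k=1,\dots,L$:

1. Let $\tau$ be the word formed so far in this epoch. Draw $f^k\in\mathcal H_n$ from
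$$p^k(f)\propto e^{V_f}\sqrt{f(\tau)} .$$
2. Compute the filter $b^k=\mu\cdot\tau$ under $f^k$, and the optimal pair $(P^k,Q^k)$ for $(f^k,b^k,L)$.
3. Draw $u^k\sim P^k$ and follow it for $L$ steps. Let $\mathbf y^k$ be the outputs.
4. Add $\iota_k=\log\big(f^k_{b^k,u^k}(\mathbf y^k)/Q^k(\mathbf y^k)\big)$ to the score.

The full learner runs epochs with $L=2,4,8,\dots$. At the start of an epoch it uses fresh randomness and discards its data, but it keeps its score. Note that $|\iota_k|\le aL$.

**Optimistic Prior.** The prior weight $e^{V_f}$ is, roughly, the number of messages that $f$ could carry in one round.

**Encoding and Decoding.** The shared randomness gives each message an independent tape. The transmitter runs the learner with the tape of its message. The receiver runs $M$ copies of the learner, one per tape, and feeds the observed outputs to all of them. Each copy uses its own simulated inputs. The receiver stops at the first end of a round at which some score is at least $\theta=\log(M/\delta)$, and announces a message with such a score. No pilots or model descriptions are sent.

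### 4.2 Upper Bounds

Throughout, $q=3p+3$.

**Theorem 4.1 (Score in One Epoch).** There is $\Delta(n)=\mathcal O(\sqrt n\log^qn)$ such that, for every $W\in\mathcal C$ and every initial state, Algorithm 1 satisfies
$$\sum_{j\le k}\iota_j\ge kL\,C(W)-\Delta(n)\qquad\text{for all }k\le L$$
with probability at least $1-4S/n$.

*Proof.* See Appendix B.1. ∎

**Theorem 4.2 (Universal Code).** Let $M\ge2$ and $\delta\in(0,1)$. For every $W\in\mathcal C$ with $C(W)>0$ and every initial state, the code has error probability at most $\delta$. Its expected length $T=\mathbb E_W[N]$ is finite and satisfies
$$\log M\ \ge\ T\,C(W)-\log(1/\delta)-\mathcal O\big(\sqrt T\log^qT\big).$$
In particular, $\mathrm{Red}^*(K)=\mathcal O(\sqrt K\log^qK)$.

*Proof.* See Appendix B.2. ∎

The same construction gives fixed-length codes for compound channels.

**Corollary 4.3 (Compound Channels).** Let $\mathcal C'\subset\mathcal C$ and $n=L^2$. If
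$$\log M\le n\inf_{W\in\mathcal C'}C(W)-\Delta(n)-\log n,$$
then one feedback code of length $n$ has error probability at most $(4S+1)/n$ on every channel of $\mathcal C'$.

*Proof.* Run one epoch with $\delta=1/n$. By Theorem 4.1, the true score reaches $\theta$ except with probability $4S/n$. By Step 1 of Appendix B.2, some other score reaches it with probability at most $1/n$. ∎

Knowledge of the class parameters can be dropped without changing the exponent.

**Corollary 4.4 (Unknown Number of States).** There is a code, depending only on $\mathcal X,\mathcal Y,M,\delta$, with error probability at most $\delta$ and the following property. For every $\epsilon>0$ and every channel $W$ of positive capacity that satisfies Assumption 2.1 for some $S,c,r$,
$$\log M\ge T\,C(W)-\log(1/\delta)-c_{W,\epsilon}\,T^{1/2+\epsilon}.$$

*Proof.* See Appendix B.2. ∎

### 4.3 The Price of Not Knowing the Channel

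**Theorem 4.5 (Lower Bound).** Suppose that $|\mathcal X|\ge3$ and $c\le1/(4|\mathcal Y|)$. For all sufficiently large $K$,
$$\mathrm{Red}^*(K)\ge10^{-4}\sqrt K .$$
The bound holds even if the channel is known to be one of two memoryless channels, chosen as a function of $K$.

*Proof.* See Appendix C.1. ∎

Under these conditions, Theorems 4.2 and 4.5 give $\mathrm{Red}^*(K)=K^{1/2+o(1)}$. Channel memory alone does not cause a loss of this order.

**Proposition 4.6 (Known Channel).** Let $W\in\mathcal C$ have $C(W)\ge1/8$, and let $K$ be sufficiently large. There is a code, depending on $W$ but not on the initial state, with error probability at most $1/K$ and redundancy at most $\mathcal O(\log K)$.

*Proof.* See Appendix C.2. ∎

## 5 Conclusion

We have shown that the minimax redundancy of feedback communication over noisy mixing finite-state channels has exponent $1/2$. The exponent is attained by using an optimistic learner as a random codeword.

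The result has three limitations. The power of the logarithm grows with the number of channel parameters. The code uses shared randomness and is not computationally efficient. Finally, Assumption 2.1 excludes channels with impossible outputs, such as the trapdoor channel, and we do not know the exponent for classes that contain them.

## A Proofs for the Complexity Measure

In this appendix, $m=r\lceil c^{-2}\log n\rceil$. Thus $m=\Theta(\log n)$ and $(1-c^2)^{m/r}\le1/n$.

### A.1 Forgetting

The following argument is standard (Cappé et al., 2005).

**Lemma A.1.** Let $f\in\mathcal C$ and $|w|\ge r$. For all state laws $b,b'$,
$$f_b(w)\ge c\,f_{b'}(w),\qquad \mathrm{TV}(b\cdot w,\ b'\cdot w)\le(1-c^2)^{\lfloor|w|/r\rfloor}.$$

*Proof.* Condition 2 of Assumption 2.1 is preserved under right multiplication by a nonnegative vector. This gives the first claim.

Write $w=w_1\cdots w_hw'$ with $|w_j|=r$ and $|w'|<r$. For $0\le j\le h$, let $\beta_j=F(w_{j+1}\cdots w_hw')\mathbf 1$, which is positive by Condition 1. The matrices
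$$\Pi_j[s,s']=\frac{F(w_j)[s,s']\,\beta_j(s')}{\beta_{j-1}(s)},\qquad \Pi'[s,s']=\frac{F(w')[s,s']}{\beta_h(s)}$$
are stochastic and do not depend on $b$. Moreover, $b\cdot w=\tilde b\,\Pi_1\cdots\Pi_h\Pi'$, where $\tilde b(s)\propto b(s)\beta_0(s)$. Applying Condition 2 to the numerator and the denominator gives $\Pi_j[s,\cdot]\ge c^2\,\Pi_j[\bar s,\cdot]$. Hence each $\Pi_j$ contracts total variation by the factor $1-c^2$. ∎

### A.2 Proof of Lemma 3.1

Fix $f$ and drop it from the notation for capacities. All quantities at depth zero are zero.

**Step 1: Subadditivity and Superadditivity.** Let a tree $U$ of depth $\ell$ and an initial state $\sigma$ have any joint law, and let $Y\sim f_{\sigma,U}$. Then
$$I(U;Y)\le I(\sigma;Y)+I(U;Y\mid\sigma)\le\log S+\overline C_\ell.\tag{3}$$
Apply the chain rule to two consecutive blocks, and apply (3) to the second block conditionally on the outputs of the first. This shows that $\overline C_\ell+\log S$ is subadditive. So the limit $C$ exists, and $\ell C\le\overline C_\ell+\log S$.

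In the other direction, start from $b$ and draw the first $\ell$ levels of a tree from an optimal law. Let $b_y$ be the conditional law of the state after these levels, given the outputs $y$. At each $y$, attach an independent subtree drawn from an optimal law for $(f,b_y,\ell')$. Given $y$, this subtree is independent of the state. The chain rule gives
$$C_{\ell+\ell'}(b)\ge C_\ell(b)+\mathbb E\,C_{\ell'}(b_y).$$
Thus $\underline C_\ell$ is superadditive. Since $\underline C_\ell\le\overline C_\ell$, we obtain
$$\underline C_\ell\le\ell C\le\overline C_\ell+\log S.\tag{4}$$

**Step 2: Comparing Initial Laws.** Call a law $Q$ on $\mathcal Y^\ell$ *admissible* if $Q(y_t\mid y_{1:t-1})\ge c$ always. Every mixture of laws $f_{b,u}$ is admissible. Conditioning on a prefix preserves admissibility. Define
$$\Phi_\ell(b,Q)=\max_u\mathrm{KL}(f_{b,u}\|Q),\qquad \Psi_\ell(b,Q)=\Phi_\ell(b,Q)-\underline C_\ell .$$
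By Lemma D.1, $\Psi_\ell\ge0$. Put $B_0=5ma/c$. We claim that for all $\ell\le n$, all admissible $Q$ and all $b,b'$,
$$\Psi_\ell(b,Q)\le c^{-1}\Psi_\ell(b',Q)+B_0.\tag{5}$$

If $\ell\le m$, this follows from $\Phi_\ell\le\ell a$. Suppose that $\ell>m$. For a tree $v$ of depth $m$ and $y\in\mathcal Y^m$, let $w=w(v,y)$ be the corresponding word, and let $Q_y=Q(\cdot\mid y)$. Subtrees at different $y$ can be chosen separately, so the chain rule gives
$$\Phi_\ell(b,Q)=\max_v\Big\{\mathrm{KL}(f_{b,v}\|Q_{1:m})+\sum_yf_b(w)\,\Phi_{\ell-m}(b\cdot w,Q_y)\Big\}.\tag{6}$$
Here $Q_{1:m}$ is the marginal on the first $m$ outputs. The first term lies in $[0,ma]$. Also $0\le\underline C_\ell-\underline C_{\ell-m}\le ma$, because $m$ more outputs add at most $m\log|\mathcal Y|$ nats.

By Lemma A.1, $\mathrm{TV}(b\cdot w,b'\cdot w)\le1/n$. For any fixed subtree, the output laws started from these two filters are therefore within $1/n$. Their entropies differ by at most $2a$ (Lemma D.2). Their expectations of $-\log Q_y\in[0,na]$ differ by at most $a$. Hence
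$$\Psi_{\ell-m}(b\cdot w,Q_y)\le\Psi_{\ell-m}(b'\cdot w,Q_y)+3a .$$
Let $v$ attain the maximum in (6). Then
$$\begin{aligned}
\Psi_\ell(b,Q)&\le(m+3)a+\sum_yf_b(w)\,\Psi_{\ell-m}(b'\cdot w,Q_y)\\
&\le(m+3)a+c^{-1}\sum_yf_{b'}(w)\,\Psi_{\ell-m}(b'\cdot w,Q_y)\\
&\le(m+3)a+c^{-1}\big(\Psi_\ell(b',Q)+ma\big).
\end{aligned}$$
The second line uses $f_b(w)\le f_{b'}(w)/c$ and the nonnegativity of $\Psi$. The third uses (6) at $b'$. This proves (5).

Now take $Q$ to be the optimal output law for $b'$, so that $\Psi_\ell(b',Q)=C_\ell(b')-\underline C_\ell$. Use $C_\ell(b)\le\Phi_\ell(b,Q)$ and take the infimum over $b'$ in (5). This gives
$$\overline C_\ell\le\underline C_\ell+B_0\qquad(\ell\le n).\tag{7}$$
Together with (4), this proves part 1 for any $B\ge B_0+\log S$.

**Step 3: Continuation Values.** Let $(P,Q)$ be optimal for $(f,b,L)$. For $u$ in the support of $P$, define
$$J_t(u,y_{1:t})=\mathrm{KL}\big(f_{b,u}(\cdot\mid y_{1:t})\,\big\|\,Q(\cdot\mid y_{1:t})\big),$$
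where both laws are on the remaining $L-t$ outputs. By Lemma D.1, $u$ maximizes $\mathrm{KL}(f_{b,u}\|Q)$ over all trees. Every prefix has positive probability, so the subtree of $u$ at every prefix must also be optimal. Therefore
$$J_t(u,y_{1:t})=\Phi_{L-t}\big(b\cdot w(u,y_{1:t}),\,Q(\cdot\mid y_{1:t})\big).\tag{8}$$

Fix $y_{1:t}$. The average of $J_t(U,y_{1:t})$ under the conditional law of $U\sim P$ given $y_{1:t}$ equals $I(U;Y_{t+1:L}\mid Y_{1:t}=y_{1:t})$. By (3) and (7), this is at most $\underline C_{L-t}+B_0+\log S$. Some tree in the support of $P$ therefore satisfies the same bound. In (8), changing the tree changes only the first argument of $\Phi$. So (5) transfers the bound to every tree in the support:
$$0\le J_t(u,y_{1:t})-\underline C_{L-t}\le B_1:=B_0+\frac{B_0+\log S}{c}.\tag{9}$$

**Step 4: Telescoping.** Put $B=B_1+2a$ and
$$g_t(y_{1:t})=\log\frac{f_{b,u}(y_t\mid y_{1:t-1})}{Q(y_t\mid y_{1:t-1})}+J_t(u,y_{1:t})-J_{t-1}(u,y_{1:t-1}).$$
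The chain rule shows that its conditional mean is zero. The logarithm lies in $[-a,a]$, so (9) bounds the range over $y_t$ by $B$. Summing gives
$$\log\frac{f_{b,u}(y_{1:t})}{Q(y_{1:t})}=J_0-J_t+\sum_{i\le t}g_i .$$
Since $J_0=C_L(b)$ and $J_L=0$, this proves (1). Part 1 and (9) give $J_0\ge LC-B$ and $J_t\le(L-t)C+B$, which proves (2). ∎

### A.3 Proof of Lemma 3.3

Fix $f^*$ and $\tau$, and write $\varepsilon_t(f)=\|f_t-f_t^*\|_2$. We use the inequalities
$$\mathrm{TV}(f_t,f_t^*)\le\sqrt{|\mathcal Y|}\,\varepsilon_t(f),\qquad \varepsilon_t(f)^2\le8D_H^2(f_t,f_t^*).$$

**Step 1: Truncation.** Let $\rho=c^{m+1}/(2nS(m+1))$. Obtain $\hat f$ from $f$ by setting the entries below $\rho$ to zero, and define $\hat f(w)$ by the same matrix product as $f(w)$. Each factor is substochastic and loses at most $S\rho$ from each row. Since $f(w)\ge c^{|w|}$, for $|w|\le m+1$ we get
$$0\le f(w)-\hat f(w)\le|w|S\rho\le\frac{f(w)}{2n}.\tag{10}$$

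Let $w_t$ consist of the last $\min\{m,t-1\}$ input–output pairs of $\tau_{t-1}$. By Lemma A.1, $f_t$ is within $2/n$ of $f(w_t,x_t,\cdot)/f(w_t)$ in $\ell_1$ norm. By (10), the latter is within $1/n$ of $\hat f(w_t,x_t,\cdot)/\hat f(w_t)$. Hence
$$\hat\varepsilon_t(f):=\frac{\big\|\hat f(w_t,x_t,\cdot)-\hat f(w_t)f_t^*\big\|_2}{\hat f(w_t)}\qquad\text{satisfies}\qquad|\hat\varepsilon_t(f)-\varepsilon_t(f)|\le\frac3n.\tag{11}$$

**Step 2: Linearization on Cells.** Place two channels in the same cell if their truncations have the same zero entries, and the same value of $\lfloor m\log(1/z)\rfloor$ at each nonzero entry $z$. The number of cells is at most $(2+m\log(1/\rho))^p=\mathcal O(m^{2p})$. Within a cell, corresponding truncated entries agree up to a factor $e^{1/m}$. So the values $\hat f(w_t)$ agree up to a factor $e$.

Fix a cell and a channel $\bar f\in\mathcal C$ in it, and let $z_t$ be the truncated likelihood of $w_t$ under $\bar f$. By (10), $z_t\ge c^m/2$. Let $\phi(f)\in\mathbb R^D$ list the monomials of degree at most $m+1$ in the entries of $\hat f$. Then $D\le(m+2)^p$ and $\|\phi(f)\|_2^2\le D$.

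Each $\hat f(w)$ is a polynomial in these entries, with nonnegative coefficients that sum to $S^{|w|}$. So there are vectors $\psi_{t,y}$, not depending on $f$, such that
$$\langle\phi(f),\psi_{t,y}\rangle=\frac{\hat f(w_t,x_t,y)-\hat f(w_t)f_t^*(y)}{z_t},\qquad\|\psi_{t,y}\|_2\le4S^{m+1}c^{-m}.$$
Put $G_j=\sum_{t\in I_j}\sum_y\psi_{t,y}\psi_{t,y}^\top$. For every $f$ in the cell,
$$e^{-2}\sum_{t\in I_j}\hat\varepsilon_t(f)^2\le\phi(f)^\top G_j\,\phi(f)\le e^2\sum_{t\in I_j}\hat\varepsilon_t(f)^2.\tag{12}$$

**Step 3: From Training Error to Prediction Error.** For this cell, let
$$\Sigma_j=D^{-1}I+\sum_{i<j}G_i,\qquad \omega_j=\big\|\Sigma_j^{-1/2}G_j\Sigma_j^{-1/2}\big\|_{\rm op}.$$
We have $\min\{1,\omega_j\}\le2\log(1+\omega_j)\le2\log(\det\Sigma_{j+1}/\det\Sigma_j)$. The bound on $\psi_{t,y}$ therefore gives $\sum_{j\le L}\min\{1,\omega_j\}=\mathcal O(Dm)$.

Now let $\omega_j^*$ be the value of $\omega_j$ for the cell that contains $f^j$. Summing over cells gives
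$$\sum_{j\le L}\min\{1,\omega_j^*\}\le d_0\qquad\text{for some }d_0=\mathcal O(m^{3p+1}).$$
By (11) and (12), with $\Sigma_j$ taken from the cell of $f^j$,
$$\sum_{t\in I_j}\hat\varepsilon_t(f^j)^2\lesssim\omega_j^*\,\phi(f^j)^\top\Sigma_j\,\phi(f^j)\lesssim\omega_j^*\Big(1+\sum_{t\le(j-1)L}\hat\varepsilon_t(f^j)^2\Big)\lesssim\omega_j^*\big(1+\mathcal E_j(f^j)\big).$$
At most $d_0$ rounds have $\omega_j^*>1$, and each contributes at most $L$ to the prediction error. By Cauchy–Schwarz and (11), any other round contributes
$$\mathcal O\Big(\sqrt{L\,\omega_j^*\,\big(1+\mathcal E_j(f^j)\big)}+L/n\Big).$$
Summing over $j\le k$ and applying Cauchy–Schwarz once more gives Definition 3.2 with $d=\mathcal O(m^{3p+1})$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

**Step 1: Reduction to the Net.** Choose $f^*\in\mathcal H_n$ within $\nu$ of $W$. Started from the same state law, the two channels can be coupled for $n$ steps with failure probability at most $nS|\mathcal Y|\nu=1/n$, under any input strategy.

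By Lemma D.2, for any law on trees of depth $L$, the mutual informations under the two channels differ by at most $4a$. Lemma 3.1 then gives
$$V_{f^*}\ge L\,C(W)-B-4a.\tag{13}$$

Any event has probability at most $S$ times larger from a fixed initial state than from the uniform one. It therefore suffices to prove the claimed inequality with failure probability $3/n$ when the channel is $f^*$ and the initial state is uniform. In that case, given the tape and the past outputs, $y_t$ has law $f_t^*$.

**Step 2: Optimism Pays for the Training Error.** For $f\in\mathcal H_n$, consider
$$R_t(f)=\sqrt{\frac{f(\tau_t)}{f^*(\tau_t)}}\ \exp\Big(\sum_{i\le t}D_H^2(f_i,f_i^*)\Big).$$
This is a nonnegative supermartingale starting at 1, because $\sqrt{f_t(y_t)/f_t^*(y_t)}$ has conditional mean $1-D_H^2(f_t,f_t^*)$. By Ville's inequality and a union bound, with probability at least $1-1/n$ we have $R_t(f)\le n|\mathcal H_n|$ for all $f$ and $t$.

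A draw from a law on $\mathcal H_n$ has mass below $1/(n^2|\mathcal H_n|)$ with probability at most $1/n^2$. So with probability at least $1-1/n$, every round satisfies $p^k(f^k)/p^k(f^*)\ge1/(n^2|\mathcal H_n|)$. This means
$$V_{f^k}-V_{f^*}+\frac12\log\frac{f^k(\tau_{(k-1)L})}{f^*(\tau_{(k-1)L})}\ge-\log(n^2|\mathcal H_n|).$$
On both events, with $\beta=\log(n^3|\mathcal H_n|^2)=\mathcal O(\log n)$,
$$V_{f^k}\ge V_{f^*}+\mathcal E_k(f^k)-\beta\qquad\text{for all }k.\tag{14}$$

**Step 3: The Score.** Apply (1) in each round $j$, and recall that $C_L(f^j,b^j)\ge V_{f^j}$. Since $b^j$ is the filter of $f^j$, the increment $g_t$ at time $t\in I_j$ has mean zero under $f^j_t$. Its true conditional mean is therefore at least $-B\cdot\mathrm{TV}(f_t^j,f_t^*)$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-1/n$, all $k\le L$ satisfy
$$\sum_{j\le k}\iota_j\ge\sum_{j\le k}V_{f^j}-B\sum_{j\le k}\sum_{t\in I_j}\mathrm{TV}(f_t^j,f_t^*)-B\sqrt{n\log n}.\tag{15}$$

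**Step 4: Cancellation.** Let $\mathcal E=\sum_{j\le k}\mathcal E_j(f^j)$, and let $d$ be the coefficient from Lemma 3.3. The total variation term subtracted in (15) is at most
$$B\sqrt{dL(k+\mathcal E)}+BdL\le k+\mathcal E+\tfrac14B^2dL+BdL .$$
When we substitute (14), the training error $\mathcal E$ cancels:
$$\sum_{j\le k}\iota_j\ge kV_{f^*}-k(\beta+1)-\tfrac14B^2dL-BdL-B\sqrt{n\log n}.$$
The theorem follows from (13), since $k\le L=\sqrt n$ and $B^2d=\mathcal O(\log^qn)$. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.4

**Step 1: Error Probability.** Let the transmitter run forever, and condition on the whole output sequence. The tape of a wrong message is independent of this sequence. For the corresponding copy of the learner, given its earlier draws and its current model,
$$\mathbb E\,e^{\iota_k}=\sum_uP^k(u)\,\frac{f^k_{b^k,u}(\mathbf y^k)}{Q^k(\mathbf y^k)}=1 .$$
The exponential of its score is thus a nonnegative martingale over rounds, starting at 1. By Ville's inequality, the score ever reaches $\theta$ with probability at most $\delta/M$. A union bound gives error probability at most $\delta$. This step uses no assumption on the true channel.

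**Step 2: Expected Length.** Epoch $j$ has length $n_j=4^j$ and rounds of length $2^j$. Using the increments of the true message in that epoch, define
$$Z_j=a2^j+\max_{0\le k\le2^j}\Big(k2^jC(W)-\sum_{i\le k}\iota_i\Big).$$
The maximum lies in $[0,2an_j]$. Condition on everything before the epoch, including the channel state. Theorem 4.1 gives
$$\mathbb E[Z_j\mid\text{past}]\le a2^j+\Delta(n_j)+8aS\lesssim2^jj^q.\tag{16}$$

Let $N'$ be the minimum of $N$ and a fixed time that ends a round. Let $J$ be the epoch containing $N'$. One round before $N'$, the true score is below $\theta$. At time $N'$ it is therefore at most $\theta+a2^J$. It follows that
$$C(W)\,N'\le\theta+\sum_{j\le J}Z_j .$$
The event $\{J\ge j\}$ is determined before epoch $j$, and $4^{J-1}\le N'$. Let $\varphi(t)=\sqrt{t+t_0}\,\log^q(t+t_0)$, where the constant $t_0$ is large enough that $\varphi$ is concave on $[0,\infty)$. By (16) and Jensen's inequality,
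$$C(W)\,\mathbb EN'\le\theta+\mathcal O\big(\mathbb E[2^JJ^q]\big)\le\theta+\mathcal O\big(\varphi(\mathbb EN')\big).$$
Since $C(W)>0$ and $\varphi$ is sublinear, $\mathbb EN'$ is bounded uniformly in the truncation time. Monotone convergence shows that $T$ is finite and satisfies the same inequality. Since $T\ge2$, this is the claimed bound.

Finally, if $C(W)\ge1/8$ and $\delta=1/K$, the inequality forces $T=\mathcal O(K)$. This gives the bound on $\mathrm{Red}^*(K)$. ∎

*Proof of Corollary 4.4.* Assumption 2.1 is preserved by decreasing $c$ or increasing $r$. It is also preserved by adding states that behave like state 1 and are never entered. So $W$ lies in $\mathcal C(i,1/i,i)$ for all large $i$.

In epoch $j$, use this class with $i=i(j)\ge|\mathcal Y|$. Let $i(j)\to\infty$ so slowly that, for all large $j$, the bound (16) for that class is at most $n_j^{1/2+1/i(j)}$. Only finitely many epochs use a class that omits $W$, and in each of them $Z_j$ is bounded. Hence $\mathbb E[Z_j\mid\text{past}]\le c'_{W,\epsilon}\,n_j^{1/2+\epsilon}$ for all $j$. We may assume $\epsilon<1/2$, and then both steps above apply with $\varphi(t)=t^{1/2+\epsilon}$. ∎

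## C Proofs for Section 4.3

### C.1 Proof of Theorem 4.5

Take inputs $\{0,1,2\}$ and binary outputs. Further inputs can duplicate input 0. Further outputs can be created by splitting output 1 uniformly, which changes none of the divergences below.

Let $n=\lceil32K\rceil$ and $\epsilon=1/(200\sqrt n)$. Define two memoryless channels by the probability of output 1 under each input:
$$W_1:\ \big(\tfrac14,\ \tfrac34,\ \tfrac34-\epsilon\big),\qquad W_2:\ \big(\tfrac14,\ \tfrac34-\epsilon,\ \tfrac34\big).$$
Both lie in $\mathcal C$. Write $\mathrm{kl}$ for binary relative entropy. Both channels have capacity $C_0=\mathrm{kl}(\frac34,\frac12)>0.13$. The derivative of $\mathrm{kl}(\cdot,\frac12)$ on $[\frac58,\frac34]$ is at least $\log\frac53>\frac12$, so
$$\mathrm{kl}\big(\tfrac34-\epsilon,\tfrac12\big)\le C_0-\epsilon/2 .$$

We use Fano's inequality in the following form. For a memoryless channel $W$, a code with error probability $\delta'$ and $\mathbb EN<\infty$, and any positive law $Q$ on $\mathcal Y$,
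$$(1-\delta')K-\log2\le\mathbb E\sum_{t\le N}\mathrm{KL}\big(W(\cdot\mid x_t)\,\|\,Q\big).\tag{17}$$
To see this, condition on the shared randomness. The stopped output strings form a prefix-free set, so the product law of $Q$ gives them total mass at most one. The mutual information between the message and the stopped string is therefore at most the expected log-likelihood ratio against this product law. Optional stopping turns that expectation into the right side of (17).

Suppose that a code has error probability at most $1/K$ and redundancy at most $R=10^{-4}\sqrt K$ on both channels. Let $N_x$ count the uses of input $x$, and let $\mathbb E_i$ denote expectation under $W_i$. Taking $Q=\mathrm{Bernoulli}(1/2)$ in (17) gives
$$\mathbb E_1N_2\le\frac{2(R+2)}\epsilon,\qquad\mathbb E_2N_1\le\frac{2(R+2)}\epsilon.\tag{18}$$

For large $K$, we have $\mathbb E_1N\le(K+R)/C_0\le8K$. Stop the code at time $n$, and call the resulting counts $N_x'$. By Markov's inequality, the stopped code has error probability at most $1/4+1/K$ under $W_1$. Apply (17) to it with $Q=\mathrm{Bernoulli}(1/4)$. Input 0 contributes nothing, and each other input contributes at most $\mathrm{kl}(\frac34,\frac14)<0.55$. So for large $K$,
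$$\mathbb E_1[N_1'+N_2']\ge\frac{3K/4-2}{0.55}\ge K.\tag{19}$$

Under any input, the divergence between the two channels is at most $16\epsilon^2/3$. By the chain rule and Pinsker's inequality, the two joint laws of the message, the shared randomness and the stopped outputs are within $2\epsilon\sqrt n=1/100$ in total variation. Since $0\le N_1'\le n$,
$$\mathbb E_1N_1'\le\mathbb E_2N_1'+n/100\le\mathbb E_2N_1+K/3 .$$
Combining this with (18) and (19) gives $K\le K/3+4(R+2)/\epsilon$. Hence $R+2\ge\epsilon K/6\ge\sqrt K/7000$, which is false for large $K$. ∎

### C.2 Proof of Proposition 4.6

Let $n=\lceil K^3\rceil$, and let $(P,Q)$ be optimal for $(W,\mu,n)$. Give each message an independent tree $u\sim P$. Its score at time $t$ is $\log\big(W_{\mu,u}(y_{1:t})/Q(y_{1:t})\big)$. Stop when some score reaches $\theta=\log(2MnK)$, or at time $n$.

For each wrong message and each $t$, the exponential of the score has mean one given the outputs. By Markov's inequality and a union bound, some wrong score reaches $\theta$ with probability at most $1/(2K)$.

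For the true message, use (2). Only the initial state law is misspecified. By Lemma A.1, the conditional mean of $g_t$ is at least $-B(1-c^2)^{\lfloor(t-1)/r\rfloor}$, and these terms sum to $-\mathcal O(\log n)$. The true score at time $N$ is at most $\theta+a$. Optional stopping gives
$$C(W)\,\mathbb EN\le\theta+\mathcal O(\log n)=K+\mathcal O(\log K).$$
Finally, $\mathbb P(N=n)\le\mathbb EN/n=\mathcal O(K^{-2})$. The total error probability is thus at most $1/K$ for large $K$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Capacity Duality; see Gallager, 1968, Section 4.5).** Let $(R_u)_u$ be a finite channel with capacity $C$. Let $P$ be capacity-achieving, with output law $Q$. Then $\mathrm{KL}(R_u\|Q)\le C$ for all $u$, with equality when $P(u)>0$. Moreover, $\max_u\mathrm{KL}(R_u\|Q')\ge C$ for every law $Q'$.

**Lemma D.2 (Continuity of Entropy).** If $\ell\le n$ and two laws on $\mathcal Y^\ell$ are within $1/n$ in total variation, then their entropies differ by at most $\log2+\log|\mathcal Y|\le2a$.

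*Proof.* Apply Fano's inequality to an optimal coupling. ∎

**Lemma D.3 (Ville and Azuma–Hoeffding).** A nonnegative supermartingale starting at 1 ever reaches $\lambda$ with probability at most $1/\lambda$. If each of $n$ martingale differences lies, given the past, in an interval of length $B$, then some partial sum falls below $-\lambda$ with probability at most $\exp\big(-2\lambda^2/(nB^2)\big)$.
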